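# On the Nonconvergence of Quasi-Isometric Grids under Refinement in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Garanzha's barrier functional for constructing quasi-isometric mappings is examined in three dimensions, with positive weights of the volume and shape terms and with Dirichlet data on the entire boundary. For every sufficiently small value of the barrier parameter, we construct two pyramids and piecewise affine boundary data for which the variational problem has a bi-Lipschitz solution, whereas the feasible set of the discrete problem is empty on every tetrahedral grid. In these examples, the largest cell distortion of any grid is at least the 9/8 power of the least distortion of a bi-Lipschitz mapping. The obstruction is located at a vertex. It also applies to curved and high-order elements that satisfy the boundary condition exactly.

**Keywords:** grid optimization, quasi-isometric mappings, polyconvex functionals, barrier method, finite element convergence, Lavrentiev phenomenon.

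## 1. INTRODUCTION

Let $\Omega_\xi$ and $\Omega_x$ be bounded polyhedra in $\mathbb R^3$ with Lipschitz boundaries, and let $g:\overline\Omega_\xi\to\overline\Omega_x$ be an orientation-preserving piecewise affine homeomorphism. A basic problem of grid generation is to find a mapping $x(\xi)$ that agrees with $g$ on $\partial\Omega_\xi$ and has as little distortion as possible. In the method of Garanzha [2], distortion is measured by the polyconvex function

$$\varphi(A)=\frac\theta2\Big(\det A+\frac1{\det A}\Big)+(1-\theta)\frac{(\|A\|^2/3)^{3/2}}{\det A},\qquad 0<\theta<1. \tag{1}$$

Here, $\|\cdot\|$ is the Euclidean norm, and $\varphi=+\infty$ if $\det A\le0$. The volume normalization constant is set to 1, which amounts to rescaling $\Omega_x$. The mapping is found by minimizing

$$J_t(x)=\int_{\Omega_\xi}\varphi_t(\nabla x)\,d\xi,\qquad \varphi_t=\frac{(1-t)\varphi}{1-t\varphi},\qquad 0<t<1, \tag{2}$$

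where $\varphi_t=+\infty$ if $\varphi\ge1/t$. If $J_t(x)$ is finite, the *distortion*

$$K(x)=\operatorname*{ess\,sup}_{\Omega_\xi}\varphi(\nabla x)$$

is at most $1/t$. Mappings of the lowest distortion are computed by continuation in $t$ (see [3]).

To discretize the problem, one takes a finite simplicial partition of $\Omega_\xi$. A *grid deformation* is a continuous mapping that is affine on every cell and equals $g$ at the boundary nodes. It is *feasible* if $\varphi(\nabla x)<1/t$ in every cell. Garanzha and Kaporin [1] proved that a gradient method started from a feasible deformation stays feasible and drives the gradient of the discrete functional to zero. They pointed out as unsolved the question of whether discrete solutions approach the exact one under grid refinement.

We show that the answer for functional (2) in three dimensions is negative. Fix $\theta\in(0,1)$. For every sufficiently small $t$, there exist a pyramid $\Omega_\xi$ over a hexagon, a pyramid $\Omega_x$ over a rectangle, and a mapping $g$ with the following properties (Theorem 3):

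(1) $J_t$ attains a finite minimum at a bi-Lipschitz homeomorphism;

(2) no grid, however fine or strongly graded, admits a feasible deformation;

(3) if $K_*$ is the least distortion in the continuous problem, then every grid deformation has distortion at least $K_*^{9/8}$.

The ratio of the discrete optimum to $K_*$ tends to infinity as $t\to0$. No topological obstruction is involved, since $g$ itself is piecewise affine.

This is a form of the Lavrentiev phenomenon. Such gaps in nonlinear elasticity were found by Foss, Hrusa, and Mizel [4] at the corner of a plane sector, by Almi, Krömer, and Molchanova [5] under self-contact, and by Barchiesi, Henao, Mora-Corral, and Rodiac [6] for the neo-Hookean model in space. In those examples, the deformations of low energy are not bi-Lipschitz. Here they are, and the gap separates them from piecewise affine mappings.

In the positive direction, Daneri and Pratelli [7] approximate a planar $L$-bi-Lipschitz mapping with piecewise affine boundary values by piecewise affine mappings with constant $C(\Omega)L^4$. The related Ball–Evans problem is surveyed in [8], and its solution in three dimensions was announced in [9]. That problem concerns convergence in $W^{1,p}$, which gives no control of $K(x)$. We know of no earlier example in three dimensions in which the discrete and continuous lowest distortions differ in the limit.

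The mechanism is as follows. The cross section of $\Omega_\xi$ consists of two chambers joined by a narrow neck. The boundary data shrink the wall of one chamber, so the lower bound on the Jacobian forces its contents out through the neck. Near the apex, a grid deformation is homogeneous of degree one and must therefore stretch the neck along its whole length. A general mapping can stretch the neck only at a sequence of small pores that accumulate at the apex. This is much cheaper, for the classical reason that a point has zero 3-capacity in space but positive 3-capacity in the plane (see [10]).

Two other known devices are used. We vary one coordinate of a mapping at a time, as in the rank-one descent of [1], and we adjust the Jacobian by integration in one variable, as in Knothe's rearrangement [11].

The pyramids $\Omega_\xi$ are very thin. Nothing is claimed for moderate values of $t$, for $\theta=0$, for smooth or sliding boundary data, for plane problems, or for the integral of $\varphi$ itself.

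## 2. THE DISTORTION MEASURE AND THE BOUNDARY DATA

### 2.1. Admissible Deformations

We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. For $\det A>0$, definition (1) gives

$$\theta(1-\theta)\frac{1+\|A\|^3}{\det A}\lesssim\varphi(A)\lesssim\frac{1+\|A\|^3}{\det A}+\det A. \tag{3}$$

A bound on $\varphi(A)$ implies bounds on $\|A\|$ and $\|A^{-1}\|$. Denote by $\mathcal A$ the set of Lipschitz mappings with $x=g$ on $\partial\Omega_\xi$ and $K(x)<\infty$. It contains $g$, as well as every Sobolev mapping with these boundary values and finite $J_t$.

**Lemma 1.** (a) *Every $x\in\mathcal A$ is a bi-Lipschitz homeomorphism of $\overline\Omega_\xi$ onto $\overline\Omega_x$.*

(b) *If Lipschitz mappings $x_k$ converge uniformly to $x$ and $K(x_k)\le K$, then $K(x)\le K$.*

(c) *The distortion attains its minimum $K_*$ on $\mathcal A$. If $K_*<1/t$, then $J_t$ attains a finite minimum on $\mathcal A$.*

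**Proof.** Since $\nabla x$ and $(\nabla x)^{-1}$ are bounded, (a) follows from Ball's invertibility theorem [12, Theorem 2]. By that theorem, a Lipschitz mapping with positive Jacobian and bounded $(\nabla x)^{-1}$ is a homeomorphism if it agrees on the boundary with a homeomorphism between Lipschitz domains. The inverse is then a Sobolev mapping with gradient $(\nabla x)^{-1}$.

In (b), the gradients are uniformly bounded, so the pairs $(\nabla x_k,\det\nabla x_k)$ converge weakly* to $(\nabla x,\det\nabla x)$. Both $\varphi$ and $\varphi_t$ are convex lower semicontinuous functions of this pair. This proves (b) and, by the direct method, (c). ∎

### 2.2. The Cross Sections

Let $n$ be a sufficiently large integer, and set

$$a=2^{-n},\qquad \delta=a^2,\qquad \varepsilon=a^4.$$

The cross section of $\Omega_\xi$ is the hexagon

$$X=\{p\in\mathbb R^2:\ |p_1|\le r(p)\le1\},\qquad r(p)=\delta+|p_2|.$$

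Its halves $X^\pm=X\cap\{\pm p_2\ge0\}$ are trapezoids that meet along a segment of length $2\delta$. This segment is contained in the *neck* $N=[-\delta,\delta]^2\subset X$.

We introduce logarithmic coordinates on $X$. The lines $r=2^j\delta$, $0\le j\le2n$, cut $X$ into $4n$ mutually similar trapezoids. Divide each of them by a diagonal. Let $\Sigma:X\to D=[-1,1]^2$ be the mapping that is affine on these triangles and sends the vertices $(\pm2^j\delta,p_2)$ to $(\pm1,\ j\operatorname{sgn}p_2/(2n))$.

Fix a piecewise affine homeomorphism $\Theta$ of $D$, independent of $n$, with two properties. It is the identity on the upper half of $D$, and it maps the part of $\partial D$ lying at heights $\le-1/4$ onto the bottom side. We use the components $(\tau,s)$ of $\Lambda=\Theta\circ\Sigma$ as coordinates on $X$. Then $X^\pm=\{\pm s\ge0\}$ and

$$\|\nabla\Lambda\|\lesssim\frac1r,\qquad \det\nabla\Lambda\asymp\frac1{nr^2}. \tag{4}$$

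It follows that $\log r$ is a Lipschitz function of $(\tau,s)$ with constant $\lesssim n$. On $X^+$, the quantity $r$ is a piecewise linear function of $s$ alone, and $dr/ds\asymp nr$.

The mapping $\Theta^{-1}$ takes the segments $\{|\tau|=1,\ s\le0\}$ to heights $\ge-1/4$. By continuity, there is an absolute constant $c_0>0$ such that $\Sigma_2\ge-1/2$ whenever $s\le0$ and $|\tau|\ge1-c_0$. Hence,

$$r\le a\quad\text{if } s\le0,\ |\tau|\ge1-c_0. \tag{5}$$

Next, we define a piecewise affine function $V_0(\tau,s)$. For $s\ge0$, put

$$V_0=2a+as+r-\delta.$$

Cut the lower half of $D$ into rectangles by the lines $\tau=i/n$ and $s=-1+a$, and divide each rectangle by a diagonal. On these triangles, $V_0$ is the linear interpolant of the values

$$V_0(i/n,-1)=0,\qquad V_0(i/n,-1+a)=a\max\{a,\ r(i/n,-1)\},\qquad V_0(i/n,0)=2a.$$

Since $r$ varies by a bounded factor on each rectangle of the bottom row, we have

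$$|\partial_\tau V_0|\lesssim na,\qquad 
\partial_sV_0\asymp\begin{cases}a+r,&s<-1+a,\\ a,&-1+a<s<0,\\ a+nr,&s>0.\end{cases} \tag{6}$$

Thus, $f_0=(a\tau,V_0)$ is an orientation-preserving piecewise affine homeomorphism of $X$ onto the rectangle

$$Y=[-a,a]\times[0,\ 1+3a-\delta].$$

By (4) and (6),

$$\|\nabla f_0\|\lesssim n(1+a/r),\qquad f_0(X^-)=[-a,a]\times[0,2a]. \tag{7}$$

### 2.3. The Pyramids

Set

$$\overline\Omega_\xi=\{h(\varepsilon p,1):p\in X,\ 0\le h\le1\},\qquad \overline\Omega_x=\{\varepsilon h(y,1):y\in Y,\ 0\le h\le1\},$$

$$g\big(h(\varepsilon p,1)\big)=\varepsilon h\,(f_0(p),1). \tag{8}$$

The first pyramid is star-shaped with respect to a ball, and the second is convex. Hence, both have Lipschitz boundaries. The mapping $g$ is an orientation-preserving piecewise linear homeomorphism that fixes the common apex $0$. From now on, we consider only these data, which depend on $n$.

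## 3. A LOWER BOUND FOR THE DISTORTION OF GRID DEFORMATIONS

### 3.1. Homogeneous Mappings

**Lemma 2.** *Let $\omega:X\to(0,\infty)$ and $f=(f_1,f_2):X\to Y$ be Lipschitz. Assume that $\omega=1$ on $\partial X$, that $f_2\le2a$ on $\partial X\cap X^-$, and that $f$ is injective in the interior of $X$. Then the mapping*

$$x\big(h(\varepsilon p,1)\big)=\varepsilon h\,\omega(p)\,(f(p),1) \tag{9}$$

*satisfies $K(x)\gtrsim\theta(1-\theta)a^{-17/3}$.*

**Proof.** Assume that $K(x)<\infty$, and put $F=\omega\cdot(f,1)$. The derivatives of $x$ with respect to $\xi_1$ and $\xi_2$ are the columns of $\nabla F$, and

$$\det\nabla x=\varepsilon\det(\partial_1F,\partial_2F,F)=\varepsilon\,\omega^3\det\nabla f.$$

Since $|f|\lesssim1$, we have $\|\nabla F\|\gtrsim|\nabla\omega|+\omega\|\nabla f\|$. Now (3) yields

$$\omega^{-3}+|\nabla\log\omega|^3+\|\nabla f\|^3\le k\det\nabla f,\qquad k=\frac{C\varepsilon K(x)}{\theta(1-\theta)}. \tag{10}$$

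We must show that $k\gtrsim a^{-5/3}$. We use Morrey's inequality

$$\big(\operatorname*{osc}_Bu\big)^3\lesssim\operatorname{diam}B\int_B|\nabla u|^3\,dp \tag{11}$$

for $B=X^-$ and $B=N$. Its constant is absolute, because both sets are convex and have inradius comparable to their diameter.

Let $S$ be the area of $f(X^-)$. Since $f$ is injective, (10) gives

$$\int_{X^-}\big(\omega^{-3}+|\nabla\log\omega|^3\big)\,dp\le kS.$$

Suppose that $kS\le1$. Then (11) and the boundary condition for $\omega$ imply $\omega\lesssim1$ on $X^-$, so the integral is $\gtrsim1$. Thus, $kS\gtrsim1$ in all cases.

Put $M=\max\{2a,\max_Nf_2\}$. The mapping $f$ is open in the interior of $X$, so $f_2$ attains its maximum over $X^-$ on $\partial X^-$. This boundary is contained in $(\partial X\cap X^-)\cup N$. Therefore, both $f(X^-)$ and $f(N)$ lie in $[-a,a]\times[0,M]$. In particular, $S\le2aM$, whence

$$M\gtrsim\frac1{ak}. \tag{12}$$

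If $M\le4a$, then $k\gtrsim a^{-2}$, and we are done.

Let $M>4a$. At the point $(\delta,0)\in N$, we have $f_2\le2a$. Hence, the oscillation of $f_2$ on $N$ is at least $M/2$. By (11) and (10),

$$M^3\lesssim\delta\int_N\|\nabla f\|^3\,dp\le\delta k\,|f(N)|\le2\delta kaM.$$

Thus, $M^2\lesssim a^3k$. Together with (12), this gives $k^3\gtrsim a^{-5}$. ∎

### 3.2. Grid Deformations

We say that $x\in\mathcal A$ is *radially differentiable at the apex* if $x(h\xi)/h$ has a limit as $h\to+0$ for every $\xi\in\overline\Omega_\xi$.

**Theorem 1.** *Let $x$ be either*

(i) *an element of $\mathcal A$ that is radially differentiable at the apex, or*

(ii) *a grid deformation on an arbitrary tetrahedral grid.*

*Then, with an absolute constant $c>0$,*

$$K(x)\ge K_n^-:=c\,\theta(1-\theta)\,2^{17n/3}. \tag{13}$$

**Proof.** (i) By Lemma 1(a), the mappings $x(h\xi)/h$ are uniformly bi-Lipschitz. They therefore converge uniformly to a bi-Lipschitz mapping $x_0$ that is homogeneous of degree one. By Lemma 1(b), $K(x_0)\le K(x)$.

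The limit equals $g$ on the lateral faces and takes values in the cone over $Y$. Hence, it has the form (9), with $\omega=1$ and $f=f_0$ on $\partial X$. The mapping $f$ is injective, because $x_0$ is injective and homogeneous. In view of (7), Lemma 2 applies.

(ii) We may assume that the Jacobian is positive in all cells. Then $x$ is open in $\Omega_\xi$, as is every nonconstant mapping of bounded distortion [13]. The boundary values of $x$ lie in the convex set $\overline\Omega_x$. Hence, $x(\Omega_\xi)\subset\Omega_x$.

Near the apex, $x$ coincides with a homogeneous piecewise linear mapping $x_0$. Linear interpolation of (8) on the boundary triangles at the apex shows that $x_0$ has the form (9) with $\omega=1$ on $\partial X$. Moreover, $f|_{\partial X}$ is the piecewise linear interpolant of $f_0$ at finitely many points, which include all the corners of $X$. In particular, $f_2\le2a$ on $\partial X\cap X^-$.

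The curve $f|_{\partial X}$ goes once around a convex polygon inscribed in $Y$. Therefore, the degree of $f$ is at most 1 at every point off this curve. Since $\det\nabla f>0$, almost every point has at most one preimage. Being open, $f$ is then injective in the interior of $X$, and Lemma 2 applies again. ∎

**Remark 1.** Case (i) covers curved and high-order elements and splines, provided that they satisfy the boundary condition exactly. Indeed, call a Lipschitz mapping $x$ *piecewise smooth* if $\overline\Omega_\xi$ is a finite union of closed sets on each of which $x$ is the restriction of a $C^1$ mapping. For such an $x$ with $x(0)=0$, the set of limit points of $x(h\xi)/h$ is finite and connected. Hence, it is a single point.

## 4. A DEFORMATION WITH SMALLER DISTORTION

We first construct a periodic mapping of the cylinder $X\times\mathbb R$ onto $Y\times\mathbb R$ and then transfer it to the pyramids. All differential relations below hold almost everywhere.

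### 4.1. A Rank-One Family of Plane Mappings

Put $\sigma(\tau)=(1-a-|\tau|)_+$. Let $\psi(s)$ be the continuous function that vanishes on $[-1,-1+a]$, is linear on $[-1+a,0]$, and equals $(1-2r)_+/4$ on $[0,1]$. For $0\le\chi\le1$, define

$$\Psi=\sigma^2\psi,\qquad V_\chi=V_0+\chi\Psi,\qquad f_\chi=(a\tau,V_\chi),\qquad b=\partial_sV_\chi.$$

Let

$$E=\{\Psi>0\},\qquad E_0=\{|\tau|<1-c_0,\ -1+a<s<0\}\subset E.$$

On $X^+$, we have $b\ge a+\frac12\,dr/ds$. On $(-1+a,0)$, we have $\psi'\asymp1$. Together with (5) and (6), this gives

$$b\gtrsim a+r\ \text{ outside }E_0,\qquad b\gtrsim a+\chi\sigma^2\ \text{ in }E\cap X^-. \tag{14}$$

In $E_0$, where $\sigma\gtrsim1$, the second bound becomes $b\gtrsim a+\chi$.

Consequently, each $f_\chi$ is a bi-Lipschitz homeomorphism of $X$ onto $Y$ that coincides with $f_0$ outside $E$. By the definition of $V_0$, the set $f_0(X\setminus E)$ contains all the points of $Y$ within distance $\delta$ of $\partial Y$.

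Denote by $T(y,\chi)$ the $s$-coordinate of $f_\chi^{-1}(y)$. Differentiating the identity $V_\chi(y_1/a,T)=y_2$ and using $|\partial_\tau V_\chi|\lesssim1$ and $b\gtrsim a$, we obtain

$$\partial_\chi T=-\Psi/b\le0,\qquad |\nabla_yT|\lesssim1/\delta. \tag{15}$$

### 4.2. Localization at a Pore

On the slab $X\times[0,1]$, with coordinates $(p,z)$, let the parameter $\chi$ vary from point to point:

$$\chi(p,z)=\frac{rz}{r+1-z},\qquad m=r+\chi.$$

For fixed $p$, this function increases from 0 to 1. In the neck, it is of order one only when $1-z\lesssim\delta$; this region is the pore. Direct differentiation gives

$$\partial_z\chi=\frac{m^2}{r(1+r)},\qquad |\nabla_p\chi|\le\frac\chi r. \tag{16}$$

Define

$$v(p,z)=f_{\chi(p,z)}(p),\qquad G(p,z)=\big(v(p,z),\chi(p,z)\big).$$

The mapping $G$ is the composition of $(p,z)\mapsto(p,\chi)$ and $(p,\chi)\mapsto(f_\chi(p),\chi)$. Hence, it is a bi-Lipschitz homeomorphism of $X\times[0,1]$ onto $Y\times[0,1]$. We use $(y,\chi)=G(p,z)$ as new coordinates on the slab. The symbol $\nabla$ always refers to $(p,z)$, and $\partial_\chi$ is taken at fixed $y$.

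**Lemma 3.** *The function $q=(1+\|\nabla v\|^3)/\det\nabla G$ satisfies*

$$aq\lesssim n^4\Big(\frac1{\delta+\chi}+|\partial_\chi T|\Big). \tag{17}$$

*For $p\notin E$, it also satisfies*

$$aq\lesssim n^4\,r/m^2. \tag{18}$$

**Proof.** By (4) and (16),

$$\det\nabla G=\partial_z\chi\cdot ab\,\det\nabla\Lambda\asymp\frac{abm^2}{nr^3}.$$

Furthermore, $|\nabla\Psi|\lesssim n\sigma/r$ and $|\nabla\chi|\lesssim1+\chi/r$. Since $v=f_0+(0,\chi\Psi)$, bound (7) yields

$$\|\nabla v\|\lesssim n\Big(1+\frac ar+\frac{\sigma\chi}{r}\mathbf 1_E\Big). \tag{19}$$

Therefore,

$$aq\lesssim n^4\Big(\frac{r^3}{m^2b}+\frac{a^3}{m^2b}+\frac{\sigma^3\chi^3}{m^2b}\mathbf 1_E\Big).$$

We estimate the three terms by means of (14).

The first term is $\lesssim r^2/m^2\le1$ outside $E_0$, and it is $\lesssim1/(a+\chi)$ in $E_0$.

The second term is $\lesssim\delta/m^2\le1/(\delta+\chi)$, because $b\gtrsim a$ and $m\ge\delta+\chi$.

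The third term is at most $\sigma^2\chi/b$ on $E$. This quantity is $\lesssim1$ in $E\cap X^-$. It is also $\lesssim1$ in the part of $X^+$ where $r\ge1/4$, since $b\gtrsim1$ there. In the rest of $X^+$, we have $\psi\ge1/8$, and (15) gives

$$\sigma^2\chi/b\le8\Psi/b=8|\partial_\chi T|.$$

Since $1\lesssim1/(\delta+\chi)$, these bounds prove (17).

Outside $E$, the third term is absent, and the first two are $\lesssim(r^2+\delta)/m^2\lesssim r/m^2$. This proves (18). ∎

### 4.3. The Choice of the Third Coordinate

The right-hand side of (17) has a small integral along every curve $y=\mathrm{const}$. We use its primitive as the third component of the mapping.

**Lemma 4.** *There is a function $w$ such that $H=(v,w)$ is a bi-Lipschitz homeomorphism of $X\times[0,1]$ onto $Y\times[0,1]$ with the following properties:*

(a) *$H(p,z)=(f_0(p),z)$ if $p\in\partial X$ or $z=0$, and $w(p,1)=1$;*

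(b) *$\det\nabla H\gtrsim an^{-5}(1+\|\nabla v\|^3)$;*

(c) *$\|\nabla v\|\lesssim n/\delta$ and $|\nabla w|\lesssim n/\varepsilon$.*

**Proof.** Put

$$L(y,\chi)=\log(1+\chi/\delta)+T(y,0)-T(y,\chi),\qquad W(y,\chi)=\frac{L(y,\chi)}{L(y,1)}.$$

By (15),

$$\partial_\chi L=\frac1{\delta+\chi}+|\partial_\chi T|.$$

Moreover, $L(y,1)\asymp n$, because $|T|\le1$. Thus, $W$ increases from 0 to 1 as a function of $\chi$, and (17) gives $\partial_\chi W\gtrsim aq/n^5$.

To satisfy the boundary condition, set

$$w=\lambda(y)\,z+(1-\lambda(y))\,W(y,\chi),\qquad \lambda(y)=\big(1-\operatorname{dist}(y,\partial Y)/\delta\big)_+.$$

If $\lambda(y)>0$, then the point $p=f_\chi^{-1}(y)$ lies outside $E$ and does not depend on $\chi$. For such $y$, relations (16) and (18) imply

$$\partial_\chi z=\frac{r(1+r)}{m^2}\gtrsim\frac{aq}{n^4}.$$

Hence, for every $y$, the Lipschitz function $w$ increases from 0 to 1, and

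$$\partial_\chi w\gtrsim aq/n^5.$$

Since $q$ is bounded away from zero, $H$ is a bi-Lipschitz homeomorphism. Property (a) holds by construction. Property (b) follows from $\det\nabla H=\partial_\chi w\cdot\det\nabla G$.

The first bound in (c) follows from (19), because $r\ge\delta$. For the second bound, we examine the functions that enter into $w$:

- The functions $\lambda(y)$, $T(y,0)$, and $T(y,1)$ have Lipschitz constants $\lesssim1/\delta$. Their compositions with $v$ therefore have gradients $\lesssim n/\delta^2$.
- The function $T(y,\chi)$ equals $s(p)$, so its gradient is $\lesssim1/\delta$.
- Since $|\nabla\chi|\lesssim1/\delta$, the gradient of $\log(1+\chi/\delta)$ is $\lesssim1/\delta^2$.

Finally, $L(y,1)\ge1$, and $W$, $z$, and $\lambda$ take values in $[0,1]$. Thus, $|\nabla w|\lesssim n/\delta^2=n/\varepsilon$. ∎

### 4.4. Passage to the Pyramids

**Theorem 2.** *There exists a mapping $x_*\in\mathcal A$ such that $x_*(e^{-2\varepsilon}\xi)=e^{-2\varepsilon}x_*(\xi)$ and, with an absolute constant $C$,*

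$$K(x_*)\le K_n^+:=Cn^8\,2^{5n}. \tag{20}$$

**Proof.** Extend $H$ to $X\times\mathbb R$ by requiring that $v$ be even in $z$, that $w$ be odd in $z$, and that $v$ and $w-z$ have period 2. By Lemma 4(a), the extension is a homeomorphism onto $Y\times\mathbb R$, and $|w-z|\le1$. It retains properties (b) and (c).

For $z\le0$ and $w\le0$, introduce the charts

$$P(p,z)=e^{\varepsilon z}(\varepsilon p,1),\qquad Q(y,w)=\varepsilon e^{\varepsilon w}(y,1).$$

They parametrize the two pyramids with the apex removed. Set

$$x_*=Q\circ H\circ P^{-1},\qquad x_*(0)=0.$$

This mapping is continuous and has the stated self-similarity. By Lemma 4(a) and (8), it equals $g$ on the lateral faces and on the base.

The chain rule gives

$$\nabla x_*=e^{\varepsilon(w-z)}\begin{pmatrix}I&\varepsilon v\\0&\varepsilon\end{pmatrix}\nabla H\begin{pmatrix}I&-\varepsilon p\\0&1\end{pmatrix}.$$

Consequently,

$$\|\nabla x_*\|\lesssim\|\nabla v\|+\varepsilon|\nabla w|\lesssim\|\nabla v\|+n,\qquad \det\nabla x_*\asymp\varepsilon\det\nabla H.$$

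In particular, $x_*$ is Lipschitz. By Lemma 4(b) and (c),

$$\frac{1+\|\nabla x_*\|^3}{\det\nabla x_*}\lesssim\frac{n^8}{a\varepsilon}=n^8a^{-5},\qquad \det\nabla x_*\lesssim\varepsilon\|\nabla v\|^2|\nabla w|\lesssim n^3a^{-4}.$$

Bound (20) now follows from (3). ∎

## 5. COMPARISON OF THE DISCRETE AND CONTINUOUS PROBLEMS

**Theorem 3.** *Let $0<\theta<1$. There exists $t_0>0$ such that, for every $t\in(0,t_0)$, data (8) with a suitable $n=n(t)$ have the following properties.*

(a) *The functional $J_t$ attains a finite minimum on $\mathcal A$, and every minimizer is a bi-Lipschitz homeomorphism.*

(b) *No tetrahedral grid admits a feasible deformation. Moreover, $J_t=+\infty$ on every piecewise smooth mapping that equals $g$ on $\partial\Omega_\xi$.*

(c) *Every grid deformation and every such piecewise smooth mapping $x$ satisfy*

$$K(x)\ge K_*^{9/8},\qquad K(x)\ge c\,\theta(1-\theta)\,n^{-8}\,2^{2n/3}\,K_*,$$

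*where $c>0$ is an absolute constant and $n(t)\to\infty$ as $t\to0$.*

(d) *No mapping $x\in\mathcal A$ with finite $J_t$ is radially differentiable at the apex.*

**Proof.** Since $17/3>5\cdot9/8$, relations (13) and (20) show that, for all sufficiently large $n$,

$$K_{n+1}^+<K_n^-,\qquad (K_n^+)^{9/8}\le K_n^-.$$

For small $t$, let $n$ be the largest integer with $K_n^+<1/t$. Then $n\to\infty$ as $t\to0$, and Theorem 2 gives

$$K_*\le K_n^+<1/t\le K_{n+1}^+<K_n^-.$$

Assertion (a) follows from Lemma 1. Every mapping with finite $J_t$ has distortion at most $1/t<K_n^-$. Therefore, (b) and (d) follow from Theorem 1 and Remark 1. Assertion (c) follows from the inequalities $K(x)\ge K_n^-$ and $K_*\le K_n^+$. ∎

**Remark 2.** Near the apex, the domains, the boundary data, and the integrand are invariant under all dilations. By Theorem 3(d), the exact solution does not acquire this symmetry even asymptotically. A finite grid imposes the symmetry in the cells that touch the apex, and the proof of Theorem 1 shows that the distortion is at least $K_n^-$ in one of these cells.

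**Remark 3.** For the data of Theorem 3, the descent method of [1] has no feasible initial approximation on any grid. Continuation in $t$ cannot proceed beyond $1/K_n^-$, although the continuous problem is solvable for every $t<1/K_*$. Thus, stagnation of the largest cell distortion under grid refinement does not show that the lowest possible distortion has been reached, even up to a constant factor.

## REFERENCES

1. V. A. Garanzha and I. E. Kaporin, "On the Convergence of a Gradient Method for the Minimization of Functionals in Finite Deformation Elasticity Theory and for the Minimization of Barrier Grid Functionals," *Comput. Math. Math. Phys.* **45** (2005).
2. V. A. Garanzha, "Barrier Method for Quasi-Isometric Grid Generation," *Comput. Math. Math. Phys.* **40**, 1617–1637 (2000).
3. V. Garanzha, I. Kaporin, L. Kudryavtseva, F. Protais, D. Desobry, and D. Sokolov, "Practical Lowest Distortion Mapping," arXiv:2201.12112 (2022).
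4. M. Foss, W. J. Hrusa, and V. J. Mizel, "The Lavrentiev Gap Phenomenon in Nonlinear Elasticity," *Arch. Rational Mech. Anal.* **167**, 337–365 (2003).
5. S. Almi, S. Krömer, and A. Molchanova, "A New Example for the Lavrentiev Phenomenon in Nonlinear Elasticity," arXiv:2309.08288 (2023).
6. M. Barchiesi, D. Henao, C. Mora-Corral, and R. Rodiac, "A Lavrentiev Phenomenon in the Neo-Hookean Model," arXiv:2603.22873 (2026).
7. S. Daneri and A. Pratelli, "Smooth Approximation of Bi-Lipschitz Orientation-Preserving Homeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire* **31**, 567–589 (2014).
8. S. Hencl, "Ball–Evans Approximation Problem: Recent Progress and Open Problems," arXiv:2502.01336 (2025).
9. OpenAI, "Strong Diffeomorphic Approximation in Three Dimensions for $1\le p\le2$" and "Strong Diffeomorphic Approximation in Three Dimensions for $p>2$," preprints, github.com/openai/math (2026).
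10. J. Väisälä, *Lectures on n-Dimensional Quasiconformal Mappings* (Springer, Berlin, 1971).
11. H. Knothe, "Contributions to the Theory of Convex Bodies," *Michigan Math. J.* **4**, 39–52 (1957).
12. J. M. Ball, "Global Invertibility of Sobolev Functions and the Interpenetration of Matter," *Proc. R. Soc. Edinburgh A* **88**, 315–328 (1981).
13. Yu. G. Reshetnyak, *Space Mappings with Bounded Distortion* (Am. Math. Soc., Providence, RI, 1989).
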